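# The Price of δ-Safety in Finite-Stage Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm is δ-safe if, in each repetition of a game, its strategy has at least the minimax expected payoff with probability at least 1−δ. We determine the smallest worst-case regret of such algorithms over T repetitions, up to logarithmic factors and game-dependent constants. The result holds for every δ ≤ 1/2 and every known finite-stage stochastic game with observed actions and stationary, independent opponents. It shows that the $O(\sqrt{T\ln T})$ regret known for normal-form games does not carry over. For two-player trees whose states record the joint actions, the only nonzero rates are $\sqrt T$ and $\min\{T,\sqrt{T/\delta}\}$. A second opponent produces infinitely many rates. For every rational $\beta\in(1/2,1)$, we construct a fixed two-stage game with three players whose rate is $\sqrt T+\min\{T^\beta,(T/\delta)^{\beta/(1+\beta)}\}$. At δ = 1/T, the exponents of the nonzero rates are exactly the rational numbers in $[1/2,1]$.

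## Introduction

A player who models its opponents can earn more than the minimax payoff, at the risk of earning less when the model is wrong. Wang et al. (2011) control this risk by responding to a confidence set of strategies. Their algorithm is δ-safe. In normal-form games, with risk $C/t$ in repetition $t$, it has regret $O(\sqrt{T\ln T})$. They extend the algorithm to finite-stage stochastic games, where they add uniform exploration, and remark that their modeling technique extends to more players. However, a stochastic game reveals the opponents' behavior only at the states that are visited. The visit that would show a strategy to be safe may itself be unsafe.

Several notions of safety have been studied since. Ganzfried and Sandholm (2015) and Müller et al. (2025) protect the cumulative payoff. Li and Huang (2026) and Guo (2026) give each deployed strategy a budget of worst-case loss, and Bernasconi-de-Luca et al. (2021) constrain the opponent's utility in every repetition. For constraints in every round, Li et al. (2023) and Pacchiano, Ghavamzadeh, and Bartlett (2024) obtain bounds in terms of the slack of a known safe baseline. A minimax strategy has no guaranteed slack. The closest general results are those of Sridharan and Yoo (2024) and Saligrama (2026). The former bound the regret by a measure of safe information gain, with an asymptotic converse that yields linear regret. The latter derives lower bounds from the information available before the first risky action. Neither gives matching rates as a function of the horizon and the risk.

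In this paper, we find those rates for δ-safety against stationary opponents. One ratio of regret to information bounds the optimal regret from both sides, up to logarithms. We then evaluate this ratio. With one opponent, the question is whether an exploitable opponent can look perfect against minimax play. If so, and if the states record the joint actions, the risk schedule $C/t$ forces regret $\Omega(T/\sqrt{\ln T})$. With two opponents, the gain that pays for exploration can be a power of the gain at stake, and every rational exponent between 1/2 and 1 appears.

For comparison, finite partial monitoring allows only the exponents 1/2, 2/3 and 1 (Bartók et al. 2014). Lattimore (2022) obtains all exponents in $[1/2,1]$ using infinitely many outcomes, and 4/7 in a finite game with a different benchmark. Our examples are finite, the benchmark is the best response, and all actions are observed.

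Several of our tools are borrowed. The ratio is a constrained relative of the information ratio (Russo and Van Roy 2014; Lattimore 2022) and the decision-estimation coefficient (Foster et al. 2021). Stopped changes of measure appear in Lattimore (2022) and Saligrama (2026), inverse-count bonuses in Kolter and Ng (2009), and mixtures of safe and risky policies in Li et al. (2023). Semialgebraic asymptotics in games go back to Bewley and Kohlberg (1976). Datta (2003) encodes polynomial equations in three-player games.

## Safe Learning in Finite-Stage Stochastic Games

A player faces one or more opponents on a finite acyclic graph of states $\mathcal S$. A play starts at $s_0$ and lasts at most $H$ stages. At each state, all participants choose simultaneously from finite action sets. The player knows the rewards and transition probabilities and observes all states and actions. Its total reward in a play lies in $[-1,1]$.

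The opponents use an unknown stationary profile $q$. It consists of one action distribution for each state and opponent, called a *component*, and all draws are independent. A strategy $x\in\mathcal X$ of the player is a distribution over its pure strategies, which may depend on the history of the current play. Let $u(x,q)$ be the expected reward and $d_s(x,q)$ the probability of visiting $s$. Both are linear in $x$. They are affine in each component of $q$, because no state is visited twice. Define

$$v=\max_x\min_q u(x,q),\qquad u^*(q)=\max_x u(x,q),$$

$$r(x,q)=u^*(q)-u(x,q),\qquad \Delta(q)=u^*(q)-v .$$

An algorithm knows $T$ and chooses $x_t$ from the first $t-1$ plays and its own random coins. It is *δ-safe* if

$$\mathbb P_q\big(u(x_t,q)<v\big)\le\delta\quad\text{for all } q \text{ and all } t\le T .$$

The probability covers both the observations and the coins. Let $\mathcal R(T,\delta)$ be the infimum over δ-safe algorithms of $\sup_q\mathbb E_q\sum_{t\le T}r(x_t,q)$.

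A game is *trivial* if one pure strategy is a best response to every $q$. In that case $\mathcal R=0$. Throughout, $T\ge2$ and $0<\delta\le1/2$. We write $f\lesssim g$ if $f\le Kg$ for a constant $K$ that depends only on the game. The game has *rate* $f$ if

$$f\lesssim\mathcal R(T,\delta)\lesssim f\,\ln T\,\ln(T/\delta).$$

### Certified Strategies

Let $n\in[1,\infty)^{\mathcal S}$ be a vector of effective sample sizes. The profiles that are hard to distinguish from $q$ form the set

$$\Omega(q,n)=\Big\{q':\ n_s\Big(\sqrt{q'_{s,j}(b)}-\sqrt{q_{s,j}(b)}\Big)^2\le1\ \text{ for all states } s, \text{ opponents } j, \text{ actions } b\Big\}.$$

A strategy is *certified* if it earns at least $v$ against every profile in $\Omega(q,n)$. The certified strategies form a compact convex set $X(q,n)$, which contains the minimax strategies. The *information* of a strategy is

$$I(x,q,n)=\sum_s d_s(x,q)/n_s .$$

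We omit $q$ and $n$ when they are clear. A player who leaves the certified set with probability δ has an average strategy in $Z_\delta(q,n)=(1-\delta)X(q,n)+\delta\mathcal X$. The central quantities are

$$\varphi(q,n)=\min_{x\in Z_\delta(q,n)}\frac{r(x,q)}{I(x,q,n)+1/T},\qquad \Phi(T,\delta)=\sup_{q,n}\varphi(q,n).$$

### Optimal δ-Safe Learning

**Theorem 1.** *Every nontrivial game has rate $\sqrt T+\Phi(T,\delta)$.*

Algorithm 1 attains the upper bound. Let $D$ be the number of triples $(s,j,b)$, and set

$$L=(1+H\sqrt D)^2,\qquad \Lambda=\ln(4DT^2/\delta),\qquad \Xi=L\sqrt T+\Phi(T,\delta/2).$$

> **Algorithm 1.** In each repetition:
> 1. Compute the visit counts $N_s$ and the empirical profile $\hat q$, which is arbitrary at unvisited states.
> 2. Set $\hat n_s=\max\{1,N_s/\Lambda\}$ and $n_s=\max\{1,N_s/(4\Lambda)\}$.
> 3. Form the linear index $U(x)=u(x,\hat q)+L\,\Xi\, I(x,\hat q,n)$.
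> 4. With probability $1-\delta/2$, play a maximizer of $U$ over $X(\hat q,\hat n)$. Otherwise, play a maximizer of $U$ over $\mathcal X$.

All derivations follow the conclusions.

### The Trade-Off Curve

Since Φ is defined by a finite-dimensional optimization problem, the trade-off has a restricted shape.

**Theorem 2.** *In every nontrivial game, the limit*

$$\alpha(\kappa)=\lim_{T\to\infty}\frac{\ln\mathcal R(T,T^{-\kappa})}{\ln T}$$

*exists for all $\kappa>0$. The function α is continuous, nondecreasing, and constant for $\kappa\ge1$. It has finitely many linear pieces, all with rational coefficients, and $1/2\le\alpha(\kappa)\le\min\{1,(1+\kappa)/2\}$.*

## Two-Player Games

With one opponent, backward induction gives a value $v_s$ at each state. It is the value of the matrix $Q_s(a,b)$, whose entries are the immediate reward plus the expected value of the next state. Every matrix game has a strictly complementary pair of optimal strategies: each action outside the support of one is a strictly inferior reply to the other (Goldman and Tucker 1956). Fix such a pair $(x^*_s,y^*_s)$ at every state, and define

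$$\gamma_s(q_s)=\max_aQ_s(a,q_s)-v_s\ge0,\qquad \Gamma(q)=\sum_sd_s(x^*,q)\,\gamma_s(q_s).$$

Thus Γ measures the mistakes that the opponent shows against minimax play. The game is *transparent* if $\Gamma(q)=0$ implies $\Delta(q)=0$, and *opaque* otherwise. It is a *recording tree* if each state is reached by a unique sequence of states and joint actions.

**Theorem 3.** *Consider a nontrivial two-player game.*

1. *If it is transparent, its rate is $\sqrt T$.*
2. *If it is opaque and $\delta\le1/T$, then $\mathcal R(T,\delta)\gtrsim T$.*
3. *If it is an opaque recording tree, its rate is $\min\{T,\sqrt{T/\delta}\}$.*

The two-stage rock-paper-scissors game of Wang et al. (2011) is transparent, since uniform play reaches every state that any strategy can reach.

For an opaque recording tree, let the player either pass for reward 0 or open a door, behind which the opponent chooses the reward $+1$ or $-1$. Uniform exploration in this game is unsafe with probability one against an opponent who always chooses $-1$. Theorem 3 shows how much any safe replacement must cost.

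## Extension to Three Players

For integers $1\le p<m$, the game $G_{p,m}$ has two states. At $s_0$, the first opponent names a number $J\in\{0,\dots,m\}$, with probabilities $z_0,\dots,z_m$. The second names a bit $B$, with mean $b$. At $s_1$, the first opponent chooses a reward $\pm1$, with mean θ. The player acts only at $s_0$, and Table 1 lists its $m+2$ actions.

| Action | Effect | Expected reward |
|---|---|---|
| Bet $j$, for $0\le j<p$ | Receive $\mathbf 1[J=j+1]-B\,\mathbf 1[J=j]$ | $z_{j+1}-bz_j$ |
| Bet $j$, for $p\le j<m$ | Receive $B\,\mathbf 1[J=j]-\mathbf 1[J=j+1]$ | $bz_j-z_{j+1}$ |
| Bet $m$ | Receive $\mathbf 1[J=m]$ | $z_m$ |
| Probe | Receive 0 and move to $s_1$ if $J=p$ | $z_p\theta$ |

Table 1: The game $G_{p,m}$. The play ends at $s_0$ unless a probe leads to $s_1$.

Bet $m$ never loses, and no action gains when $z_0=1$ and $b=0$. Hence $v=0$. The game is nontrivial: bet $m$ is not optimal when $z_p=\theta=1$, and every other action has a negative mean for some profile.

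**Theorem 4.** *Let $\beta=1-p/m$. The game $G_{p,m}$ has rate*

$$\sqrt T+\min\big\{T^{\beta},\ (T/\delta)^{\beta/(1+\beta)}\big\}.$$

To see the mechanism, suppose that $b=\varepsilon$ and that $z_j$ is proportional to $\varepsilon^j$. All bets except the last are then fair. The probe may be worth about $\varepsilon^p$, but its possible loss must be covered by a sure gain of about $\varepsilon^m$. A player who takes no risk therefore sees $s_1$ about once in $\varepsilon^{-m}$ plays. For $\varepsilon=T^{-1/m}$, it gives up about $T^{1-p/m}$.

Theorems 2 and 4, together with the door game, give a complete list of exponents.

**Corollary 5.** *Over all nontrivial games, the values of $\alpha(1)$ are exactly the rational numbers in $[1/2,1]$. Each occurs with at most two stages and three players.*

Neither number can be reduced. Two players allow only 1/2 and 1 by Theorem 3, and one stage allows only 1/2 by Lemma 8 below.

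### Decreasing Risk Levels

The lower bounds also apply to the schedule of Wang et al. (2011).

**Corollary 6.** *Suppose that an algorithm satisfies $\mathbb P_q(u(x_t,q)<v)\le C/t$ for all $q$ and $t$, where $C\le1$. For large $T$, its worst-case regret is $\gtrsim T/\sqrt{\ln T}$ in every opaque two-player recording tree. It is $\gtrsim T^\beta$ in $G_{p,m}$ when $\beta>1/2$.*

## Conclusions

We characterized the optimal balance between δ-safety and regret against stationary opponents in known finite-stage games. Depending on the game, reducing the risk costs a logarithmic or a polynomial factor. With two opponents, the regret exponent can be any rational number in $[1/2,1]$.

The bounds differ by a factor $\ln T\ln(T/\delta)$, and their constants may be large. Algorithm 1 needs the number $\Phi(T,\delta/2)$, which we do not claim to compute efficiently. For opaque two-player games that are not recording trees, Theorems 1 and 2 apply, but we have not listed the possible rates for $\delta>1/T$.

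## Derivation of the General Bounds

### Preliminaries

An *outcome* consists of the pure strategy drawn and the resulting play. For distributions $P,P'$, let $h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$.

**Lemma 7.** *Let $q'\in\Omega(q,n)$, and let $P,P'$ be the laws of the outcome under $(x,q)$ and $(x,q')$. Write $I=I(x,q,n)$. For every function $f$ of the outcome,*

$$h^2(P,P')\le LI,\qquad |\mathbb E_{P'}f-\mathbb E_Pf|\le L\|f\|_\infty\sqrt I,\qquad I(x,q',n)\le LI .$$

*Proof.* Let $P^k$ be the law when the opponents follow $q$ for $k$ stages and $q'$ afterwards. The laws $P^k$ and $P^{k-1}$ differ only in the opponents' draw at stage $k$. At a state $s$, the squared distance between the two draws is at most $D/n_s$, because $h^2$ is subadditive over products. Hence $\sum_kh^2(P^k,P^{k-1})\le DI$. The triangle and Cauchy–Schwarz inequalities give $h^2(P,P')\le HDI$.

The second claim follows from $\|P-P'\|_1\le2h$. For the third, take $f=\sum_{s\text{ visited}}1/n_s\in[0,H]$ in the triangle inequality $\sqrt{\mathbb E_{P'}f}\le\sqrt{\mathbb E_Pf}+\sqrt H\,h$. ∎

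**Lemma 8.** *Fix $(q,n)$ and a best response $x^{\rm br}$ to $q$. If $x^{\rm br}$ is certified, then $\varphi=0$. Otherwise $L^2I(x^{\rm br})>\Delta^2$. For every certified $x$,*

$$\varphi\le\Delta\min\Big\{T,\ \frac1{I(x)},\ \frac1{\delta I(x^{\rm br})}\Big\}.\tag{1}$$

*In particular, $\varphi\lesssim\sqrt T$ if some certified $x$ has $I(x)\gtrsim\Delta^2$. Every game has $\Phi\lesssim\min\{T,\sqrt{T/\delta}\}$, and one-stage games have $\Phi\lesssim\sqrt T$.*

*Proof.* The first claim is immediate, and the second follows from Lemma 7. Both $x$ and $(1-\delta)x+\delta x^{\rm br}$ lie in $Z_\delta$ and have regret at most Δ, which gives (1). The remaining claims follow by bounding the minimum of two terms by their geometric mean. In a one-stage game, all strategies have the same information. ∎

**Lemma 9.** *Φ is nonincreasing in δ. If $\lambda\ge1$ and $\lambda\delta\le1/2$, then $\Phi(T,\delta)\le2\lambda\,\Phi(T,\lambda\delta)$. If $\delta\le1/T$, then $\Phi(T,0)\lesssim\Phi(T,\delta)$.*

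*Proof.* The sets $Z_\delta$ grow with δ. Now let $x$ be certified and $x'$ arbitrary. Replacing $(1-\lambda\delta)x+\lambda\delta x'$ by $(1-\delta)x+\delta x'$ at most doubles $r$ and divides $I$ by at most λ. If $\delta\le1/T$, replacing $(1-\delta)x+\delta x'$ by $x$ at most doubles $r$ and lowers $I$ by at most $H/T$. ∎

We also use *generic paths*. Take finitely many polynomials that do not vanish identically on a product of simplices, and two nonempty relatively open sets. Choose one point in each set, and pass from the first to the second by replacing one component at a time. For almost every choice, all points of this sequence are fully mixed and none is a zero of any of the polynomials.

### Upper Bound in Theorem 1

For the mean $\hat z$ of $N$ Bernoulli($z$) samples, Chernoff's bound gives $\mathbb P(N\,\mathrm{kl}(\hat z,z)>\Lambda)\le2e^{-\Lambda}$. Moreover, $\mathrm{kl}(\hat z,z)\ge(\sqrt{\hat z}-\sqrt z)^2$. The opponents' actions at successive visits to a state are i.i.d. A union bound over the $D$ coordinates and all $N\le T$ therefore shows that, in each repetition, $q\in\Omega(\hat q,\hat n)$ with probability at least $1-\delta/(2T)$.

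On this event, every strategy in $X(\hat q,\hat n)$ is safe. Thus Algorithm 1 is δ-safe. The complementary events contribute at most 1 to the total regret.

On the same event, the triangle inequality gives $\Omega(\hat q,\hat n)\subseteq\Omega(q,n)$; note that a constraint with $n_s=1$ is vacuous. Hence $X(q,n)\subseteq X(\hat q,\hat n)$. Also $\hat q\in\Omega(q,n)$ and, by symmetry, $q\in\Omega(\hat q,n)$. By Lemma 7, $I(x,\hat q,n)$ is within a factor $L$ of $I(x)=I(x,q,n)$, and

$$|u(x,\hat q)-u(x,q)|\le L\sqrt{I(x)}\le L\sqrt T\,\big(I(x)+1/T\big).$$

Choose $x^\circ\in Z_{\delta/2}(q,n)$ with $r(x^\circ,q)\le\Phi(T,\delta/2)(I(x^\circ)+1/T)$. Let $\bar x$ be the average strategy of step 4. It maximizes $U$ over $Z_{\delta/2}(\hat q,\hat n)$, which contains $x^\circ$. Therefore

$$u^*(q)\le U(x^\circ)+\frac\Xi T\le U(\bar x)+\frac\Xi T\le u(\bar x,q)+(L^2+1)\,\Xi\,I(\bar x)+\frac{2\Xi}T .$$

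Given the past, $I(\bar x)$ is the expectation of $\sum_{s\text{ visited}}1/n_s$. Each visit raises $N_s$ by one, so the expected sum of $I(\bar x)$ over all repetitions is at most $|\mathcal S|(1+4\Lambda(1+\ln T))$. The regret is thus $\lesssim\Xi\Lambda\ln T$. Lemma 9 gives $\Xi\lesssim\sqrt T+\Phi(T,\delta)$. ∎

### Lower Bound in Theorem 1

**The term $\sqrt T$.** Consider the distinct polynomials $u(x,\cdot)$ for pure $x$. In a nontrivial game, at least two of them are each the unique maximum on some open set. Apply a generic path to their pairwise differences. This gives two fully mixed profiles that differ in one component and have different unique maximizers.

On the segment between them, $u^*$ is convex and piecewise linear, with an interior kink $q^0$. Let $q^\pm$ lie at distance η on either side of $q^0$. For every $x$,

$$r(x,q^+)+r(x,q^-)\ge u^*(q^+)+u^*(q^-)-2u^*(q^0)\gtrsim\eta .$$

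The KL divergence between the two laws of $T$ plays is $\lesssim T\eta^2$. If η is a small constant times $T^{-1/2}$, Pinsker's inequality bounds their total variation distance by 1/2. The two expected regrets then sum to $\gtrsim T\eta\gtrsim\sqrt T$.

**A stopping time.** Fix $(q,n)$ and a δ-safe algorithm. The set $\Omega(q,n)$ is a product of polytopes, each the intersection of a simplex and a box. Its number of vertices is at most a constant $V$ that depends only on the game. Since $u$ is affine in each component, an uncertified strategy is unsafe against some vertex.

Probabilities below are under $q$. Let $\mathcal F_t$ be generated by the first $t$ outcomes and $x_1,\dots,x_{t+1}$. For a vertex $q^k$, let $M^k_t$ be the likelihood ratio of $q^k$ to $q$ after $t$ plays. Then $\mathbb E[M_t^k\mathbf 1_E]\le\mathbb P_{q^k}(E)$ for every $E\in\mathcal F_t$.

Let σ be the first $t$ at which some $M^k_t$ leaves $[1/4,4]$, with $\sigma=\infty$ if there is none. On $\{\sigma\ge t\}$, every $M^k_{t-1}$ is at least 1/4. Safety against the vertices therefore gives

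$$\mathbb P(\sigma\ge t,\ x_t\notin X)\le4V\delta.\tag{2}$$

Fix $t_0\le T$, and put $\rho=\min\{\sigma,t_0\}$. For one vertex, let $h_t$ be the distance between the two outcome laws under $x_t$. Then

$$\mathbb E\big[\sqrt{M_t}\mid\mathcal F_{t-1}\big]=\sqrt{M_{t-1}}\,(1-h_t^2/2).$$

Using $\mathbb EM_\rho\le1$ and Lemma 7, we obtain

$$\mathbb E\big(1-\sqrt{M_\rho}\big)^2\le2-2\,\mathbb E\sqrt{M_\rho}=\mathbb E\sum_{t\le\rho}\sqrt{M_{t-1}}\,h_t^2\le2L\,\mathbb E\sum_{t\le\rho}I(x_t).$$

Outside $[1/4,4]$ we have $(1-\sqrt M)^2\ge1/4$. Summing over the vertices yields

$$\mathbb P(\sigma\le t_0)\le8VL\ \mathbb E\sum_{t\le\rho}I(x_t).\tag{3}$$

**The term Φ.** If $\delta>1/(16V)$, then $\Phi\lesssim\sqrt T$ by Lemma 8, and the proof is complete. Otherwise, let $t_0$ be the largest $t\le T$ with $\mathbb P(\sigma\ge t)\ge1/2$. Then $\mathbb E\rho\ge t_0/2$. Define

$$\bar x=\frac1{\mathbb E\rho}\ \mathbb E\sum_{t\le\rho}x_t .$$

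By (2), uncertified strategies have weight at most $8V\delta$ in this average. Hence $\bar x\in Z_{8V\delta}(q,n)$.

If $t_0=T$, then $\mathbb E\rho/T\ge1/2$. If $t_0<T$, then $\mathbb P(\sigma\le t_0)>1/2$ and (3) applies. In both cases, $\mathbb E\rho\,(I(\bar x)+1/T)\ge1/(16VL)$. The regret against $q$ is thus at least

$$\mathbb E\rho\ r(\bar x,q)\ge\frac1{16VL}\cdot\frac{r(\bar x,q)}{I(\bar x)+1/T}.$$

Taking the supremum over $(q,n)$ and applying Lemma 9 gives $\mathcal R\gtrsim\Phi(T,8V\delta)\gtrsim\Phi(T,\delta)$. ∎

### Proof of Theorem 2

We use three standard facts (Bochnak, Coste, and Roy 1998):

- Sets defined by first-order formulas over the reals are semialgebraic.
- The graph of a semialgebraic function lies in the zero set of a nonzero polynomial.
- A positive semialgebraic function on a half-line is asymptotic to $cT^\alpha$, with $c>0$ and α rational.

By the first fact, $\Psi=\sqrt T+\Phi$ is semialgebraic in the real variables $T$ and δ. By Theorem 1, we may replace $\mathcal R$ by Ψ in the limit. The third fact shows that the limit exists for rational κ. For $\kappa<\kappa'$ and large $T$, Lemma 9 gives

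$$\Psi(T,T^{-\kappa})\le\Psi(T,T^{-\kappa'})\le2T^{\kappa'-\kappa}\,\Psi(T,T^{-\kappa}).$$

Hence the limit exists for all $\kappa>0$, and α is nondecreasing and 1-Lipschitz. Lemma 9 also makes α constant for $\kappa\ge1$. Its bounds follow from $\Psi\ge\sqrt T$ and Lemma 8.

Finally, take a nonzero identity $\sum c_{ijk}T^i\delta^j\Psi^k=0$. Among its nonzero terms, the largest value of $i-\kappa j+\alpha(\kappa)k$ must be attained twice, since otherwise one term would dominate. Terms with equal $k$ tie for only finitely many κ. For all other κ, the point $(\kappa,\alpha(\kappa))$ lies on one of finitely many lines with rational coefficients. Continuity completes the proof. ∎

## Derivation of the Explicit Rates

The lower bounds share one form. Call $(q,n)$ a *hard pair with loss* $\ell$ if, for a constant $A$ that depends only on the game,

$$r(x,q)\ge\ell\ \text{ and }\ I(x)\le\frac AT\quad\text{for all certified }x,\qquad I(x)\le\frac A{\delta T}\quad\text{for all }x.$$

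Every strategy in $Z_\delta$ then has $r\ge\ell/2$ and $I\le2A/T$. Hence $\Phi\gtrsim\ell T$.

### Proof of Theorem 3

Call an action *supported* if $x^*_s$ gives it positive probability. Let $a_s$ be the player's action at $s$. Telescoping the values along a play gives $v=v_{s_0}$ and

$$u(x,q)-v=\mathbb E_{x,q}\sum_{s\text{ visited}}\big(Q_s(a_s,q_s)-v_s\big).\tag{4}$$

**Part 1.** We first show that $\Delta\lesssim\Gamma$. Split each simplex into finitely many polytopes on which $\gamma_s$ is affine. On a product of these polytopes, Γ is affine in each component, because $d_s$ does not depend on $q_s$. The function Δ is convex in each component. Hence $\Delta-K\Gamma$ attains its maximum at a product of vertices. There are finitely many such points, and transparency makes $\Delta-K\Gamma\le0$ at all of them for large $K$.

Fix $(q,n)$. By Lemma 8, we may assume that $\Delta>0$ and that $x^{\rm br}$ is not certified. Choose $s$ with $d_s(x^*,q)\gamma_s(q_s)\gtrsim\Delta$, and an action $a$ attaining the maximum in $\gamma_s(q_s)$. Let $x'$ play $a$ at $s$ and follow $x^*$ elsewhere.

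Let $f=\mathbf 1[s\text{ visited}]\,(Q_s(a,b_s)-v_s)$, where $b_s$ is the opponent's action. By (4), $u(x',q')-v\ge\mathbb E_{x^*,q'}f$ for every $q'$. By Lemma 7, there are constants $c,K>0$ such that

$$u(x',q')-v\ge c\Delta-K\sqrt{I(x^*)}\qquad\text{on }\Omega(q,n).$$

If $K\sqrt{I(x^*)}\ge c\Delta/2$, Lemma 8 applied to $x^*$ gives $\varphi\lesssim\sqrt T$.

Otherwise, $x'$ earns at least $v+g$ throughout Ω, where $g=c\Delta/2\le\Delta$. The best response earns at least $v-w$ there, where $w=L\sqrt{I(x^{\rm br})}>\Delta$. Their mixture with weight $g/(g+w)$ on $x^{\rm br}$ is certified. Its information is at least

$$\frac g{g+w}\cdot\frac{w^2}{L^2}\ge\frac{gw}{2L^2}\gtrsim\Delta^2 .$$

Lemma 8 again gives $\varphi\lesssim\sqrt T$, and Theorem 1 gives the rate.

**Part 2.** Take $q$ with $\Gamma(q)=0<\Delta(q)$, and let $O=\{s:d_s(x^*,q)>0\}$. Put $n_s=T$ on $O$ and $n_s=1$ elsewhere. Define $q'_s=(1-\eta)q_s+\eta y^*_s$ on $O$ and $q'_s=y^*_s$ elsewhere. For small $\eta>0$, we have $q'\in\Omega(q,n)$.

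Every $q'_s$ is optimal in $Q_s$, and every unsupported action earns strictly less than $v_s$ against it. By (4), a certified $x$ almost surely uses only supported actions against $q'$.

An initial segment of play within $O$ that is possible under $(x,q)$ is also possible under $(x,q')$. Thus, against $q$, the strategy $x$ uses only supported actions while in $O$, and so it never leaves $O$. Consequently $u(x,q)\le v$ and $I(x)\le H/T$. Every strategy has $I\le H\le H/(\delta T)$. The pair is hard with the constant loss $\Delta(q)$.

**Part 3.** Lemma 8 gives the upper bound. For the lower bound, start from $q$ and $O$ as in Part 2, and let $O^*=\{s:d_s(x^*,y^*)>0\}$.

The unique path to a state in $O^*\setminus O$ contains an opponent's action of probability zero under $q$. No strategy reaches such a state, so we may set $q_s=y^*_s$ there without changing any payoff. Next, mix a small amount of $y^*_s$ into $q_s$ at every $s\in O^*$, keeping $\Delta>0$. Fix these components from now on.

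At each $s\in O^*$, the component $q_s$ is optimal and has the same support as $y_s^*$. Supported actions satisfy $Q_s(a,q_s)=v_s$ and keep the play in $O^*$. Unsupported actions satisfy $Q_s(a,q_s)<v_s$, and the play never returns to $O^*$ after them.

An *exit* consists of a state $s\in O^*$, an unsupported action and a pure continuation. Its *advantage* is its expected reward from $s$ onwards, minus $v_s$. By (4), $u-v$ is the expected advantage of the exit taken, counted as zero if there is none. Each exit can be taken with probability bounded away from zero.

Let ψ be the largest advantage, as a function of the components outside $O^*$. It is a maximum of finitely many polynomials, each affine in each component. It is negative at $y^*$ and positive at $q$. A generic path gives a fully mixed segment, within one component, along which ψ passes from negative to positive. By convexity, ψ has a single zero on this segment. It is negative before that zero, and it is $\gtrsim\eta$ at distance η after it.

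Put $M=\max\{1,\delta T\}$, and let η be a small constant times $M^{-1/2}$. Let $q^-$ and $q^+$ lie at distance η before and after the zero. Set $n_s=T$ on $O^*$ and $n_s=M$ elsewhere. Then $q^-\in\Omega(q^+,n)$.

Against $q^-$ every exit loses, so a strategy in $X(q^+,n)$ takes none. It takes none against $q^+$ either, because the two profiles agree on $O^*$. It therefore has $I\le H/T$ and regret $\Delta(q^+)\gtrsim\eta$. Every strategy has $I\le H/(\delta T)$. The pair $(q^+,n)$ is hard, with

$$\ell T\gtrsim T/\sqrt M=\min\{T,\sqrt{T/\delta}\}.\qquad∎$$

### Proof of Theorem 4

Put $W=\min\{T,(T/\delta)^{1/(1+\beta)}\}$. By Theorem 1, it suffices to show that $\sqrt T+\Phi$ and $\sqrt T+W^\beta$ agree up to constants.

**Lower bound.** We may assume that $W^{2\beta}\ge4(m+1)T$. Choose

$$b=\varepsilon=W^{-1/m},\qquad z_j=\frac{\varepsilon^j}{\sum_{i=0}^m\varepsilon^i},\qquad \theta=\frac WT,\qquad n_0=T,\qquad n_1=\theta^{-2}.$$

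Bets $0,\dots,m-1$ have mean zero, and $z_m\le1/W$. Replacing θ by $-\theta$ gives a profile in Ω, since

$$\Big(\sqrt{\tfrac{1+\theta}2}-\sqrt{\tfrac{1-\theta}2}\Big)^2=1-\sqrt{1-\theta^2}\le\theta^2 .$$

A certified strategy that probes with probability λ must therefore satisfy $\lambda z_p\theta\le z_m\le1/W$. It earns at most $2/W$, and its information is $1/T+\lambda z_p\theta^2\le2/T$.

The probe earns $z_p\theta\ge W^\beta/((m+1)T)$. This bound is at least $4/W$, because $W^{1+\beta}\ge W^{2\beta}\ge4(m+1)T$. Finally, every strategy has

$$I\le\frac1T+z_p\theta^2\le\frac1T+\frac{W^{1+\beta}}{T^2}\le\frac2{\delta T}.$$

The pair is hard with loss $W^\beta/(2(m+1)T)$, so $\Phi\gtrsim W^\beta$.

**A profitable bet.** For the upper bound, fix any $(q,n)$ with $z=z_p>0$. Write

$$\varepsilon=z^{1/p},\qquad \mu=\varepsilon^m\le z,\qquad e=1/n_0,\qquad c=256^{-m}/2 .$$

We claim that one bet has mean at least $c\mu-13e$ throughout Ω. Each probability $y$ at $s_0$ varies over Ω within $[y/2-e,\ 2y+2e]$. We distinguish two cases.

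(i) Suppose that $b\le\varepsilon/16$. Let $j$ be the largest index below $p$ with $z_j\le\varepsilon^j$. It exists because $z_0\le1$. Then $z_{j+1}\ge\varepsilon^{j+1}$, so the mean of bet $j$ is at least

$$\varepsilon^{j+1}/2-e-(2b+2e)(2\varepsilon^j+2e)\ge\varepsilon^{j+1}/4-13e\ge c\mu-13e .$$

(ii) Suppose that $b>\varepsilon/16$. Put $\zeta=\varepsilon/256$, and let $j$ be the largest index in $\{p,\dots,m\}$ with $z_j\ge z\zeta^{j-p}$. If $j=m$, the mean of bet $m$ is at least $z\zeta^{m-p}/2-e\ge c\mu-e$. If $j<m$, the mean of bet $j$ is at least

$$(b/2-e)_+(z_j/2-e)_+-2z_{j+1}-2e\ \ge\ bz_j/4-2z\zeta^{j+1-p}-3e\ \ge\ 2z\zeta^{j+1-p}-3e\ \ge\ c\mu-3e .$$

This proves the claim.

**Upper bound.** By Lemma 8, we may assume that $\Delta>0$ and that a pure best response $x^{\rm br}$ is not certified. If it is a bet, it has the same information as the certified bet $m$, and Lemma 8 gives $\varphi\lesssim\sqrt T$.

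Suppose that it is the probe, so that $\Delta=z\theta$ with $z,\theta>0$. Put $k=\sqrt{n_1}$. Over Ω, the mean at $s_1$ differs from θ by at most $4/k$. It takes a negative value there, since the probe is not certified. Hence $\Delta\le4z/k$. As $I(x^{\rm br})\ge z/k^2$, inequality (1) gives

$$\varphi\le zT,\qquad \varphi^2\le\Delta T\cdot\frac{\Delta k^2}{\delta z}\le\frac{16\,zT}\delta.\tag{5}$$

We next show that, for a constant $K$,

$$\varphi\le4\sqrt T+Kz/\mu.\tag{6}$$

If $n_0\le26/(c\mu)$, apply (1) to bet $m$. This gives $\varphi\le\Delta n_0\lesssim z/\mu$.

Otherwise, the claim provides a bet with mean at least $g=c\mu/2$ throughout Ω. Also $e\le z$, so the probability of $J=p$ is at most $4z$ on Ω, and the probe has mean at least $-16z/k$. Mix the two actions, probing with probability $\lambda=g/(g+16z/k)$. The mixture is certified and has information at least $\lambda z/k^2$. By (1),

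$$\varphi\le\min\Big\{\Delta T,\ \frac{\Delta k^2}z+\frac{16\Delta k}g\Big\}\le\Delta k\sqrt{T/z}+\frac{64z}g\le4\sqrt T+\frac{64z}g .$$

This proves (6).

If $\varphi>8\sqrt T$, then (6) gives $\varphi\lesssim z/\mu=z^{-\beta/(1-\beta)}$, that is, $z\lesssim\varphi^{1-1/\beta}$. Substituting into (5) yields $\varphi^{1/\beta}\lesssim T$ and $\varphi^{1+1/\beta}\lesssim T/\delta$. Together these give $\varphi\lesssim W^\beta$. ∎

### Proof of Corollary 6

Put $S=1+\ln T$, so that $\sum_{t\le T}C/t\le S$. Take the hard pair from Theorem 3, Part 3, or from Theorem 4, built for $\delta=128V^2LAS/T$. The construction is valid for large $T$.

Inequality (2) holds with $C/t$ in place of δ, and (3) holds for any algorithm. For $t_0=\lfloor T/(32VLA)\rfloor$,

$$\mathbb E\sum_{t\le\rho}I(x_t)\le\frac{At_0}T+4VS\cdot\frac A{\delta T}\le\frac1{16VL}.$$

By (3), $\mathbb P(\sigma\le t_0)\le1/2$. The expected number of certified strategies among $x_1,\dots,x_{t_0}$ is therefore at least $t_0/2-4VS\gtrsim T$. Each has regret at least $\ell$.

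In an opaque recording tree, $\ell T\gtrsim T/\sqrt{\ln T}$. In $G_{p,m}$, we have $W=T$ for large $T$, and so $\ell T\gtrsim T^\beta$. ∎
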